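# When can a conditional distribution be learned by weighting the observed responses?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula density weighting estimates the conditional distribution of a real response by placing covariate-dependent weights on the observed responses. We determine when any method of this kind can succeed uniformly over the margins. Our model is that the copula density is positive and its logarithm belongs to a given class, up to unrestricted additive functions of the covariate and of the response. Apart from measurability, the class is arbitrary. A uniformly consistent weighting rule exists if and only if two combinatorial conditions hold. The logistic regressions comparing two fixed response values must have uniformly bounded fat-shattering dimension at every scale, and the class must not allow arbitrarily large, nearly deterministic matchings. One estimator succeeds whenever any weighting rule does. The copula density itself is uniformly estimable if and only if a third, transposed condition also holds. For classes with polynomially growing dimensions and bounded matchings, we find the worst-case minimax rate of weighting up to logarithmic factors. We do the same for copula density estimation when the class is uniformly bounded.

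**Keywords:** Conditional distribution; Copula density; Fat-shattering dimension; Hot deck imputation; Minimax rate.

**Mathematics Subject Classification (2020):** 62G05, 62C20, 68Q32

## 1 Introduction

Let $X$ be a covariate in an arbitrary measurable space and let $Y$ be a real response, with joint law $P$. Anonymous (n.d.) estimates the law of $Y$ given $X=x$ by weighting the observed responses, or *donors*, with an estimate of the copula density $\rho_P=\mathsf dP/\mathsf d(P_X\otimes P_Y)$. The margins need no model, and a draw from the weights is a hot deck imputation (Andridge and Little, 2010). The guarantees in that paper concern bounded, Hölder smooth copula densities. We ask for which dependence structures weighting can work at all, and whether it requires estimating $\rho_P$.

Earlier work falls into three groups. The first gives guarantees for particular methods, including copula density weighting, deep exponential tilts (Lang et al., 2026) and conditional diffusion models (Tang et al., 2024). Bilodeau et al. (2023) express minimax rates for conditional densities through Hellinger entropy, but this entropy is infinite when the response margin is unrestricted.

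The second group seeks necessary and sufficient conditions. For a binary response, the answer is the fat-shattering dimension (Kearns and Schapire, 1994; Alon et al., 1997). Larger response spaces are harder. The Natarajan dimension does not characterize classification with infinitely many labels (Brukhim et al., 2022), and no dimension of the usual kind characterizes distribution learning in total variation (Lechner and Ben-David, 2024).

The third group studies sets in product spaces through their axis-parallel slices (Livni and Mansour, 2019; Coregliano and Malliaris, 2024; Chernikov and Towsner, 2025). Closest to us, Holzman et al. (2026) characterize uniform estimation of probabilities by the VC dimension of slices in all directions. They assume that the joint law is uniformly absolutely continuous with respect to the product of its margins.

We work in an odds ratio model (cf. Chen, 2007): $\log\rho_P(x,y)=f(x,y)+u(x)+v(y)$, where $f$ belongs to a given class of real functions and $u,v$ are unrestricted. Our results are threefold.

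First, we characterize the classes for which some weighting rule is uniformly consistent. To our knowledge, this is the first such characterization. It involves a matching number and the binary regressions that distinguish two fixed response values. The dependence on $y$ may be arbitrarily irregular. Uniform absolute continuity is not assumed. It turns out to be necessary, in the stronger form of a uniform $L_2$ bound on $\rho_P$.

Second, we characterize the classes for which $\rho_P$ is uniformly estimable in $L_1$. They form a strictly smaller family, so good weights can be learnable when the copula density is not.

Third, we obtain rates. Suppose the dimensions at scale $\delta$ are of order at most $\delta^{-p}$ in $x$ and $\delta^{-q}$ in $y$, with $p,q>0$. Up to logarithmic factors, the worst-case squared errors for the conditional distribution and for the copula density are, respectively,
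$$n^{-2/(2+\max\{2,\,p\})}\qquad\text{and}\qquad n^{-2/(2+\max\{2,\,p+q\})}.$$
The first rate assumes a bounded matching number and needs no condition in $y$. The second assumes a uniformly bounded class.

Section 2 defines the model and the dimensions. Section 3 treats conditional distributions, Section 4 treats copula densities, and Section 5 gives examples. The proofs are in the Supplemental Material.

## 2 Weighting with unrestricted margins

Let $\mathcal F$ be a nonempty class of measurable real functions on $\mathcal X\times\mathbb R$. Let $\mathcal P(\mathcal F)$ consist of all laws $P$ with
$$\rho_P(x,y)=\exp\{f(x,y)+u(x)+v(y)\}\tag{1}$$
for some $f\in\mathcal F$ and measurable real functions $u,v$. As usual, we assume that the suprema and selections below are measurable, as they can be taken to be for countable $\mathcal F$. Norms of copula densities are taken under $P_X\otimes P_Y$.

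We observe independent pairs $(X_i,Y_i)_{i\le n}$ from $P$. A *weighting rule* is an estimator
$$\widehat F(y|x)=\sum_{i=1}^nW_i(x)\mathbb 1(Y_i\le y),$$
whose weights are nonnegative, sum to one, and may depend on the whole sample. With $X\sim P_X$ independent of the sample, define
$$R_n(\widehat F)=\sup_{P\in\mathcal P(\mathcal F)}\mathrm E\sup_y|\widehat F(y|X)-F_P(y|X)|^2 .$$
This is the loss used in Theorem 4.1 of Anonymous (n.d.).

Points $z_1,\dots,z_m$ are *$\delta$-shattered* by a class $\mathcal G$ if there are levels $s_i$ such that, for every $\theta\in\{\pm1\}^m$, some $g\in\mathcal G$ satisfies $\theta_i\{g(z_i)-s_i\}\ge\delta$ for all $i$. The supremum of such $m$ is $\mathrm{fat}_\delta(\mathcal G)$. Write $\sigma(t)=1/(1+e^{-t})$. For responses $y_1,\dots,y_k$, a function $f\in\mathcal F$ and intercepts $v\in\mathbb R^k$, put
$$w_j(x)=\frac{\exp\{f(x,y_j)+v_j\}}{\sum_{l\le k}\exp\{f(x,y_l)+v_l\}}.\tag{2}$$

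**Definition 2.1** *The covariate dimension of $\mathcal F$ is*
$$D_X(\delta)=1\vee\sup_{y,y'}\mathrm{fat}_\delta\big\{x\mapsto\sigma(f(x,y)-f(x,y')+c):f\in\mathcal F,\ c\in\mathbb R\big\}.$$
*The response dimension $D_Y(\delta)$ is defined by exchanging the roles of $x$ and $y$. The matching number $\kappa$ is the supremum of those $m$ for which there exist $x_1,\dots,x_m$, $y_1,\dots,y_m$, $f$ and $v$ with $w_i(x_i)\ge3/4$ for all $i$.*

In such a matching the $x_i$ are necessarily distinct, as are the $y_i$. The matching number controls the strength of dependence throughout the model.

**Lemma 2.1** *For any weights of the form (2) and any $x_1,\dots,x_N$, we have $\sum_j\max_iw_j(x_i)\le12\kappa$. Moreover,*
$$\tfrac9{16}\kappa\le\sup_{P\in\mathcal P(\mathcal F)}\|\rho_P\|_2^2\le12\kappa .$$

If $|f|\le b$ for all $f\in\mathcal F$, then $\rho_P(x,y)\rho_P(x',y')\le e^{4b}\rho_P(x,y')\rho_P(x',y)$. Integrating over $x'$ and $y'$ gives $\rho_P\le e^{4b}$, and hence $\kappa\le2e^{4b}$.

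Below, $L=\log n$ and $n$ exceeds a universal constant. The constants $c,C>0$ are universal unless stated otherwise.

## 3 Conditional distribution estimation

Our estimator uses weights of the form (2), with one free intercept for each donor. It is trained with a kernel scoring rule (Gneiting and Raftery, 2007) built from ranks.

**Step 1.** Take $Y_1,\dots,Y_k$ as donors, where $k=\lfloor n/2\rfloor$, and put
$$r(y)=\#\{j\le k:Y_j<y\}+\#\{j\le k:Y_j\le y\}.$$
Let $J$ be the least integer with $2^J>2k$. For $0\le l\le J$, divide $\{0,\dots,2^J-1\}$ into $2^l$ equal intervals, said to have level $l$. Let $g(y)$ be the vector with a coordinate $\mathbb 1\{r(y)\in I\}/(l+2)$ for every level $l$ and every interval $I$ of that level. Then $\|g(y)\|\le1$.

**Step 2.** Use (2) with $y_j=Y_j$, and set $h_{f,v}(x)=\sum_{j\le k}w_j(x)g(Y_j)$. Over $f\in\mathcal F$ and $v\in\mathbb R^k$, minimize to within $1/n$
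$$\frac1{n-k}\sum_{i>k}\|g(Y_i)-h_{f,v}(X_i)\|^2.\tag{3}$$
With the resulting weights, put
$$\widehat F(y|x)=\sum_{j\le k}\widehat w_j(x)\mathbb 1(Y_j\le y).\tag{4}$$

**Condition 3.1** *$\kappa<\infty$.*

**Condition 3.2** *$D_X(\delta)<\infty$ for every $\delta>0$.*

**Theorem 3.1** *For every class $\mathcal F$, the following are equivalent.*

*(a) Some sequence of weighting rules satisfies $R_n\to0$.*

*(b) The estimator (4) satisfies $R_n\to0$.*

*(c) Conditions 3.1 and 3.2 hold.*

*Under Condition 3.1, these are also equivalent to the existence of an estimator of any form with $R_n\to0$.*

Thus, when the matching number is finite, weighting learns every model $\mathcal P(\mathcal F)$ that any method can learn uniformly. The theorem follows from finite-sample bounds. Put
$$A_X(\varepsilon)=\sup_{\varepsilon\le\delta\le1}\delta^2D_X(\delta).$$

**Theorem 3.2** *Let $1/n\le\varepsilon\le1$.*

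*(i) If $\eta=\varepsilon+\kappa L^5\{A_X(\varepsilon)/n\}^{1/2}\le1$, then the estimator (4) satisfies $R_n\le C\eta\log^3(2\kappa/\eta)$.*

*(ii) If $\eta=\varepsilon^2+\kappa^2L^8A_X(\varepsilon)/(n\varepsilon^2)\le1$, the same bound holds for a weighting rule that minimizes the score over a finite net.*

*(iii) If $\kappa\ge2n$, every weighting rule has $R_n\ge1/15$. If $D_X(\delta)\ge6n$, every estimator has $R_n\ge\delta^2/4$.*

**Theorem 3.3** *Fix $p>0$ and $V,\kappa_0\ge1$. Take the supremum below over all covariate spaces and classes with $\kappa\le\kappa_0$ and $D_X(\delta)\le V\delta^{-p}$ on $(0,1]$. For a constant $C=C(p,V,\kappa_0)$ and all large $n$,*
$$L^{-C}n^{-\frac2{2+\max\{2,p\}}}\le\sup_{\mathcal F}\inf_{\widehat F}R_n(\widehat F)\le L^Cn^{-\frac2{2+\max\{2,p\}}}.$$
*The infimum may range over weighting rules or over all estimators. For $p\le2$, the estimator (4) attains the upper bound.*

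The estimator may fit a different function of $x$ for each of its $k$ donors, yet the bounds depend on $k$ only logarithmically. The reason is that the weighted average can be reconstructed from a few donors described precisely and a larger number described coarsely. We prove this by combining Lemma 2.1 with Maurey's sampling argument (Pisier, 1981), its multiscale form for convex hulls (Carl et al., 1999), and sensitivity sampling (Langberg and Schulman, 2010).

## 4 Copula density estimation

Estimating the copula density requires control in the other direction as well.

**Condition 4.1** *$D_Y(\delta)<\infty$ for every $\delta>0$.*

**Theorem 4.1** *For every class $\mathcal F$, there are estimators with*
$$\sup_{P\in\mathcal P(\mathcal F)}\mathrm E\|\widehat\rho-\rho_P\|_1\to0$$
*if and only if Conditions 3.1, 3.2 and 4.1 hold.*

**Theorem 4.2** *Fix $p,q,b>0$ and $V\ge1$. Take the supremum below over all covariate spaces and classes with $|f|\le b$, $D_X(\delta)\le V\delta^{-p}$ and $D_Y(\delta)\le V\delta^{-q}$ on $(0,1]$. For a constant $C=C(p,q,b,V)$ and all large $n$,*
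$$L^{-C}n^{-\frac2{2+\max\{2,p+q\}}}\le\sup_{\mathcal F}\inf_{\widehat\rho}\sup_{P\in\mathcal P(\mathcal F)}\mathrm E\|\widehat\rho-\rho_P\|_2^2\le L^Cn^{-\frac2{2+\max\{2,p+q\}}}.$$

The estimator builds a net on a grid of unpaired covariates and responses, as do Holzman et al. (2026) for sets. It then selects from the net by least squares. Comparing Theorems 3.3 and 4.2 shows that bounding the error of weighting by the $L_2$ error of $\widehat\rho$ loses a power of $n$, in the worst case, whenever $p+q>2$.

## 5 Examples

**Example A: a separate network for every response value.** Fix a ReLU architecture with $W\ge2$ parameters and depth $\ell$, with output clipped to $[-b,b]$. Let $f(\cdot,y)$ be such a network, with parameters that are arbitrary measurable functions of $y$. The difference of two networks, plus an intercept, has pseudo-dimension $O(W\ell\log W)$ (Bartlett et al., 2019). Theorem 3.2(i) gives
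$$R_n(\widehat F)\le Ce^{4b}L^8(W\ell\log W/n)^{1/2}.$$
If the architecture can represent a nonconstant function, then $D_Y(\delta)=\infty$ for small $\delta$. The copula density is therefore not uniformly estimable.

**Example B: Gaussian-type dependence.** Let $\mathcal F$ contain only $f(x,y)=xy$ on $\mathbb R^2$. Then $D_X=D_Y=1$. Taking $x_i=y_i=it$ and $v_j=-y_j^2/2$, with $t$ large, shows that $\kappa=\infty$. No weighting rule is uniformly consistent, although $f$ is known.

**Example C: the training loss matters.** Let $X$ be uniform on $\{\pm1\}$ and $Y$ uniform on $[0,1]$. Consider the candidates $\rho(x,y)=1+\theta(y)x$ with $|\theta|\le1/2$, and let the truth be $\theta_0(y)=\frac12\operatorname{sign}(\frac12-y)$. The logarithms form a bounded class with $D_X\le2$, so (4) is uniformly consistent.

Over these candidates, the least squares U-statistic loss of Anonymous (n.d.) equals, up to an additive constant,
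$$\frac1n\sum_j\big\{\theta(Y_j)^2-2\theta(Y_j)(X_j-\bar X_{-j})\big\},$$
where $\bar X_{-j}$ is the mean of the other covariates. With probability tending to one, every minimizer has $\widehat\theta(Y_j)=X_j/2$ for all $j$. The resulting estimate of $F_P(\frac12|x)=\frac12+\frac x4$ converges to $\frac12+\frac x8$. Minimizing the density ratio loss over a correctly specified class can thus fail where (4) succeeds.

## 6 Discussion

With unrestricted margins, distribution learning by weighting is governed by binary regression and by the size of matchings. Regularity in the response is needed only if the copula density itself is wanted.

Our rates are worst-case rates given the dimensions, and particular smooth classes admit faster ones. We have not addressed the cost of minimizing (3), the optimal dependence on $\kappa$, or copula densities with zeros. When $\kappa=\infty$, we have not characterized what can be learned by estimators that place mass outside the observed responses.

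## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

R. R. Andridge and R. J. A. Little. A review of hot deck imputation for survey non-response. *International Statistical Review*, 78(1):40–64, 2010.

Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *The Annals of Statistics*, 51(2):762–790, 2023.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

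B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60(3):871–896, 1999.

H. Y. Chen. A semiparametric odds ratio model for measuring association. *Biometrics*, 63(2):413–421, 2007.

A. Chernikov and H. Towsner. Higher-arity PAC learning, VC dimension and packing lemma. arXiv:2510.02420, 2025.

L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. Preprint, 2024.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48(3):464–497, 1994.

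J. Lang, Y. Liu, and J. Qin. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664, 2026.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. In *COLT*, 2024.

R. Livni and Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. In *NeurIPS*, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

R. Tang, L. Lin, and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.

## Supplemental Material

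### S.1 Standard tools

A *code of length $H$* is a map taking at most $e^H$ values. It *determines* a quantity to a given accuracy if an approximation of that accuracy is a function of the code value. We use four standard facts.

**(T1)** On any $N$ points, a $[0,1]$-valued class $\mathcal G$ has a sup-norm $\delta$-cover of log-cardinality at most $C\{1\vee\mathrm{fat}_{\delta/4}(\mathcal G)\}\log^2(eN/\delta)$, for $0<\delta\le1$ (Alon et al., 1997).

**(T2)** Let $\xi$ be a Hilbert-valued variable with $\|\xi\|\le b$ and $\mathrm E\|\xi\|^2\le s^2$. For $t\ge1$, the mean of $m$ independent copies is within $C(s\sqrt{t/m}+bt/m)$ of $\mathrm E\xi$ with probability at least $1-2e^{-t}$ (Pinelis, 1994).

**(T3)** Let $\xi_1,\dots,\xi_M$ have means $\mu_j$, with $|\xi_j|\le b$ and $\mathrm E\xi_j^2\le b\mu_j$. If $\hat\jmath$ minimizes the sample mean over $m$ independent observations, then $\mathrm E\mu_{\hat\jmath}\le2\min_j\mu_j+Cb\log(2M)/m$. This follows from Bernstein's inequality and a union bound.

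**(T4)** Suppose sample laws are indexed by $\theta\in\{\pm1\}^m$, and changing one sign gives Kullback–Leibler divergence at most $1/2$. Under the uniform prior, every estimator of $\theta$ makes at least $m/4$ sign errors on average. This is Assouad's lemma.

We also need a relative deviation bound.

**Lemma S.1** *Suppose a $[0,1]$-valued class has a sup-norm $\varepsilon$-cover of size at most $e^H$ on every $2m$ points. For any law $Q$ and its empirical measure $Q_m$,*
$$\mathrm E\sup_\phi(Q\phi^2-12Q_m\phi^2)\le14\varepsilon^2+4H/m.$$

*Proof.* By Jensen's inequality, we may replace $Q$ by an independent empirical measure $Q_m'$. Choose a $[0,1]$-valued cover that depends only on the unordered double sample. If $|\phi-\psi|\le\varepsilon$, then $\psi^2/2-\varepsilon^2\le\phi^2\le2\psi^2+2\varepsilon^2$. The supremum is therefore at most
$$14\varepsilon^2+2\max_\psi(Q_m'\psi^2-3Q_m\psi^2).$$
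Let $a_i,a_i'$ be the values of $\psi^2$ on the two samples. After random swaps, $m(Q_m'\psi^2-3Q_m\psi^2)$ becomes
$$U=\sum_i\{2\theta_i(a_i'-a_i)-(a_i+a_i')\}$$
with independent uniform signs $\theta_i$. Since $(a_i'-a_i)^2\le a_i+a_i'$, we have $\mathrm Ee^{U/2}\le1$. Hence $\mathrm E\max_\psi U\le2H$. ∎

### S.2 Proof of Lemma 2.1

Write $w_{ij}=w_j(x_i)$, and let $s_j=\max_iw_{ij}$ be attained at $i(j)$. Select each column $j$ independently with probability $s_j/6$. Call a selected column $j$ *good* if
$$\sum_{l\ne j,\ l\text{ selected}}w_{i(j)l}/s_l\le1/3 .$$
Given that $j$ is selected, this sum has mean at most $1/6$. By Markov's inequality, the expected number of good columns is at least $\sum_js_j/12$. Keep only the good columns and replace $v_j$ by $v_j-\log s_j$. Row $i(j)$ now gives weight at least $3/4$ to column $j$. Thus $\sum_js_j\le12\kappa$.

Next fix $P\in\mathcal P(\mathcal F)$. Draw independent sequences $x_i\sim P_X$ and $y_j\sim P_Y$, and take $w_{ij}$ proportional to $\rho_P(x_i,y_j)$. These weights have the form (2). Letting $k\to\infty$ in the first assertion, the law of large numbers gives
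$$\int\max_{i\le N}\rho_P(x_i,y)\,P_Y(\mathsf dy)\le12\kappa\quad\text{almost surely}.$$
Letting $N\to\infty$ gives $\int\operatorname{ess\,sup}_x\rho_P(x,y)\,P_Y(\mathsf dy)\le12\kappa$. Since $\int\rho_P(x,y)P_X(\mathsf dx)=1$, it follows that $\|\rho_P\|_2^2\le12\kappa$.

Conversely, take a matching of size $m$. Let $X$ be uniform on the $x_i$ and let $P(Y=y_j|X=x_i)=w_{ij}$. This law belongs to $\mathcal P(\mathcal F)$, and
$$\|\rho_P\|_2^2\ge\frac9{16m}\sum_i\frac1{P(Y=y_i)}\ge\frac{9m}{16}.\qquad∎$$

The norm $\|\rho_P\|_2$ is symmetric in $x$ and $y$. In particular, exchanging their roles gives a matching number of at most $22\kappa$.

### S.3 Coding the weights

Throughout this section, fix $x_1,\dots,x_N$ with $N\le2n$.

**Lemma S.2** *Fix a response $y$, reference responses $(y_r)_{r\in R}$ with $1\le|R|\le n$, and $\delta\in[n^{-2},1]$. For $f\in\mathcal F$ and real numbers $c_r$, put*
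$$\Delta_r=f(\cdot,y)-f(\cdot,y_r)+c_r,\qquad t=n^3\wedge\Big(\sum_{r\in R}e^{-\Delta_r}\Big)^{-1}.$$
*A code of length $CL^3|R|D_X(\delta/64)$ determines numbers $t^\delta(x_i)\ge0$ such that*
$$|t^\delta(x_i)-t(x_i)|\le2\delta\,t(x_i)+n^{-4}\quad\text{for all }i.$$

*Proof.* Put $\Lambda=12L$. For each $r$ and each integer $z$ with $|z|\le\Lambda+1$, use (T1) to record $\sigma(\Delta_r-z)$ to accuracy $\delta/16$. This code has the stated length.

Suppose two values of $\Delta_r(x_i)$ differ by more than $\delta$ after clipping to $[-\Lambda,\Lambda]$. An interval of length $\delta$ lies between the clipped values, and it is contained in $[z-1,z+1]$ for one of the integers $z$. Since $\sigma'>1/6$ on $[-1,1]$, the two values of $\sigma(\Delta_r(x_i)-z)$ differ by more than $\delta/6$. They cannot share a code value. The code therefore determines every clipped $\Delta_r(x_i)$ to within $\delta$.

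Let $\tilde t$ be defined like $t$, using the clipped functions. The code determines $\tilde t$ up to a factor $e^{\pm\delta}$. If some $\Delta_r<-\Lambda$, then both $t$ and $\tilde t$ are at most $n^{-12}$. Otherwise clipping increases the sum by at most $n^{-11}$. As $z\mapsto n^3\wedge z^{-1}$ is $n^6$-Lipschitz, $|t-\tilde t|\le n^{-5}$ in both cases. Now use $e^\delta-1\le2\delta$. ∎

**Lemma S.3** *Fix $y_1,\dots,y_k$ with $k\le n$, vectors $g_j$ in the unit ball of a Hilbert space, and $\varepsilon\in[1/n,1]$. There is a code for $(f,v)$ of length*
$$H_X(\varepsilon)=C\kappa^2L^8A_X(c\varepsilon)/\varepsilon^2$$
*that determines:*

*(a) a set $R$ of at most $C\kappa L$ columns such that $w_R(x_i):=\sum_{r\in R}w_r(x_i)\ge1/(2k)$ for all $i$;*

*(b) every $w_R(x_i)$, to relative error $\varepsilon$;*

*(c) every $h(x_i):=\sum_jw_j(x_i)g_j$, to error $\varepsilon$ in norm.*

*Proof.* Put
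$$s_j=\lceil k\max_iw_{ij}\rceil/k,\qquad S=\sum_js_j,\qquad\pi_j=s_j/S.$$
By Lemma 2.1, $S\le13\kappa$. Also $s_j\ge w_{ij}\vee k^{-1}$. Each $\pi_j$ is a ratio of integers not exceeding $k^2$, so recording a pair $(j,\pi_j)$ costs length $CL$.

*Reference columns.* In any row $i$, the columns with $w_{ij}\ge1/(2k)$ carry weight at least $1/2$, so they have $\pi$-probability at least $1/(2S)$. With positive probability, $\lceil2S\log(2N)\rceil$ independent draws from $\pi$ include such a column for every row. Record the set $R$ obtained from a successful outcome. This proves (a).

*Decomposition by precision.* Put $Z_i=1/w_R(x_i)\in[1,2k]$ and $t_{ij}=Z_iw_{ij}$. Column $j$ of $(t_{ij})$ has the form in Lemma S.2, with $y=y_j$ and $c_r=v_j-v_r$. The truncation at $n^3$ is inactive.

Let $\delta_l=2^{-l}$ for $0\le l\le l_*$, where $\varepsilon/200<\delta_{l_*}\le\varepsilon/100$. There are at most $CL$ levels. Define
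$$d^0_{ij}=t_{ij}^{\delta_0},\qquad d^l_{ij}=t_{ij}^{\delta_l}-t_{ij}^{\delta_{l-1}}\quad(l\ge1).$$
Since $n^{-4}\le\delta_l/k$, Lemma S.2 gives $|d^l_{ij}|\le C\delta_lZ_i(w_{ij}+k^{-1})$. Consequently,
$$\max_j\frac{|d^l_{ij}|}{\pi_j}\le C\kappa\delta_lZ_i,\qquad\sum_j\frac{(d^l_{ij})^2}{\pi_j}\le C\kappa\delta_l^2Z_i^2.\tag{5}$$

*Sampling each level.* Put $\bar g_j=(1,g_j)$. At level $l$, draw
$$m_l=\lceil C\kappa L^3(\delta_l/\varepsilon)^2\rceil$$
columns independently from $\pi$, and average $d^l_{ij}\bar g_j/\pi_j$ over them. Apply (T2) with $t=\log(4N)$ and the bounds (5). If the constant in $m_l$ is large enough, there is an outcome for which this average is within $\varepsilon Z_i/\{16(l_*+1)\}$ of $\sum_jd^l_{ij}\bar g_j$, simultaneously for all $i$.

For each column in this outcome, record $(j,\pi_j)$ and the codes from Lemma S.2 that define $d^l_{\cdot j}$. These determine the average. The sum over levels telescopes, and
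$$\sum_j|t^{\delta_{l_*}}_{ij}-t_{ij}|\le\varepsilon Z_i/50+n^{-3}.$$
The code thus determines $\sum_jt_{ij}\bar g_j=Z_i(1,h(x_i))$ to within $\varepsilon Z_i/8$. The first coordinate gives (b), and division by it gives (c).

The total length is at most
$$C\kappa L^2+C\sum_{l\le l_*}m_l\,\kappa L^4D_X(\delta_l/64)\le C\kappa^2L^8A_X(c\varepsilon)/\varepsilon^2.\qquad∎$$

### S.4 Proofs of Theorems 3.2 and 3.1

Fix $P\in\mathcal P(\mathcal F)$, and write $\rho=\rho_P$ and $F=F_P$.

**Oracle weights.** Let
$$Z(x)=\frac1k\sum_{j\le k}\rho(x,Y_j),\qquad w_j^*(x)=\frac{\rho(x,Y_j)}{kZ(x)}.$$
These weights have the form (2). Denote the corresponding distribution function and feature mean by $F^*$ and $h^*$, and put $G=ZF^*$.

For fixed $x$, symmetrization and Doob's inequality, with the donors in increasing order, give
$$\mathrm E\sup_y|G(y|x)-F(y|x)|^2\le\frac{16}k\int\rho(x,y)^2P_Y(\mathsf dy).$$
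Also $|F^*-G|\le|Z-1|\le\sup_y|G-F|$. By Lemma 2.1,
$$\mathrm E\sup_y|G-F|^2+\mathrm E\sup_y|F^*-F|^2+\mathrm E\sum_j(w_j^*)^2\le C\kappa/n,\tag{6}$$
where the functions are evaluated at an independent $X$. For the last term, use Chebyshev's inequality on $\{Z<1/2\}$ and $w_j^*\le2\rho(X,Y_j)/k$ on its complement.

Conditionally on the donors, let $h_0(x)=\int g(y)F(\mathsf dy|x)$. Each set $\{y:r(y)\in I\}$ is an interval. At any one level, the masses that $F^*-F$ gives these intervals are at most $2\sup_y|F^*-F|$ in absolute value, and their absolute values sum to at most $2$. Hence
$$\mathrm E\|h^*(X)-h_0(X)\|^2\le4\,\mathrm E\sup_y|F^*-F|\le C\sqrt{\kappa/n}.\tag{7}$$

**From the score to distribution functions.** Let $\widehat F$ be any weighting of the $k$ donors, with feature mean $\widehat h$. Fix $x$ and a level $1\le l\le J$.

If an interval of level $l$ contains the ranks of two distinct donor values, it contains the ranks of at most $2^{J-l}\le4k2^{-l}$ donors. Indeed, for donor values $y<y'$, the difference $r(y')-r(y)$ is at least the number of donors in $[y,y']$.

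The donors not exceeding a given $y$ fill a disjoint union of dyadic intervals of distinct levels at most $l$. There may also be a proper part of one further interval $I$ of level $l$, which then contains two distinct donor values. On this part, $\widehat F$ and $F^*$ differ in mass by at most $F^*(I)+|(\widehat F-F^*)(I)|$. The Cauchy–Schwarz inequality gives
$$\sup_y|\widehat F-F^*|^2\le Cl^3\|\widehat h-h^*\|^2+Ck2^{-l}\sum_j(w_j^*)^2.$$
The second term is absent when $l=J$.

Take $l=J\wedge\lceil\log_2(2\kappa/\eta)\rceil$. By (6) and (7), whenever $\sqrt{\kappa/n}\le\eta\le1$,
$$\mathrm E\|\widehat h(X)-h_0(X)\|^2\le C\eta\quad\Longrightarrow\quad\mathrm E\sup_y|\widehat F-F|^2\le C'\eta\log^3(2\kappa/\eta).\tag{8}$$
Both choices of $\eta$ in Theorem 3.2 are at least $\sqrt{\kappa/n}$.

**Part (i).** Condition on the donors. The expected score of $h$ equals $\mathrm E\|h(X)-h_0(X)\|^2$ plus a constant. The score is bounded by $4$ and is $4$-Lipschitz in $h(x)$. By symmetrization, Dudley's entropy bound and Lemma S.3(c), the expected uniform deviation of (3) from its mean is at most
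$$C\varepsilon+\frac C{\sqrt n}\int_\varepsilon^1\sqrt{H_X(t)}\,\mathsf dt\le C\big[\varepsilon+\kappa L^5\{A_X(c\varepsilon)/n\}^{1/2}\big].$$
Compare the minimizer with $h^*$ and use (7). Replacing $\varepsilon$ by $\varepsilon/c$ gives the hypothesis of (8). If $\varepsilon/c>1$, the asserted bound is trivial.

**Part (ii).** Split the observations other than the donors into two halves. Choose a maximal subset of $\{h_{f,v}\}$ whose pairwise distances exceed $2\varepsilon$ in the maximum norm over the covariates of the first half. By Lemma S.3(c), it has at most $e^{H_X(\varepsilon)}$ elements.

Some element $h^\circ$ is within $2\varepsilon$ of $h^*$ at those covariates. Applying Lemma S.1 to the functions $\|h_{f,v}-h^*\|/2$ gives
$$\mathrm E\|h^\circ(X)-h^*(X)\|^2\le C\{\varepsilon^2+H_X(\varepsilon)/n\}.$$
Minimize the score over this finite set on the second half. The excess score $\|g(Y)-h(X)\|^2-\|g(Y)-h_0(X)\|^2$ satisfies (T3) with $b=16$. Together with (7), and the same rescaling of $\varepsilon$, this gives the hypothesis of (8).

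**Part (iii).** Suppose there is a matching of size $m\ge2n$, and use the law at the end of Section S.2. With probability at least $1/2$, the new covariate is an $x_i$ whose partner $y_i$ does not occur in the sample. Then $F(\cdot|x_i)$ jumps by at least $3/4$ at $y_i$, while a weighting rule has no jump there. The risk is at least $\frac12(\frac38)^2>\frac1{15}$.

Now suppose $m\ge6n$ points $x_i$ are $\delta$-shattered, at levels $s_i$, by the class associated with a pair $y,y'$. Necessarily $y\ne y'$. Let $\phi_\theta$ realize the sign pattern $\theta$. Take $X$ uniform on these points and $Y\in\{y,y'\}$, with $P(Y=y|X=x)=\phi_\theta(x)$. This law belongs to $\mathcal P(\mathcal F)$.

Give $\theta$ the uniform prior. The covariates are independent of $\theta$ and the responses are binary, so
$$\sum_iI(\theta_i;\text{data})\le I(\theta;\text{data})\le n\log2 .$$
By Pinsker's inequality, the total variation distance between the data laws given $\theta_i=1$ and $\theta_i=-1$, averaged over $i$, is at most $(2n\log2/m)^{1/2}<1/2$. Every estimator of $\theta$ therefore has average sign error probability at least $1/4$.

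An estimator of $F$ gives an estimator of $\phi_\theta(x_i)$, and comparison with $s_i$ gives an estimator of $\theta_i$. A wrong sign entails an error of at least $\delta$. The risk is thus at least $\delta^2/4$. This proves Theorem 3.2. ∎

**Theorem 3.1.** Under (c), apply part (i) with a fixed small $\varepsilon$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves (b), which implies (a). Part (iii) shows that (a) implies (c). Its second assertion covers all estimators, which proves the last statement. ∎

### S.5 Proof of Theorem 3.3

For $p\le2$, we have $A_X\le V$, and we use Theorem 3.2(i) with $\varepsilon=1/n$. For $p>2$, we have $A_X(\varepsilon)\le V\varepsilon^{2-p}$, and we use part (ii) with $\varepsilon=n^{-1/(2+p)}$.

The lower bounds use finite classes, extended by zero to unused responses. We need the following observation:
$$|f|\le2a\ \text{ for all }f,\quad a\le\tfrac14\quad\Longrightarrow\quad\kappa=1,\quad D_X(\delta)=D_Y(\delta)=1\ \text{ for }\delta>a.\tag{9}$$
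Indeed, a matching of size at least two requires a log odds ratio of at least $\log9>8a$. Also, each logistic function in Definition 2.1 has oscillation at most $2a$, so two points cannot be $\delta$-shattered when $\delta>a$.

**The case $p\ge2$.** Put $a=cn^{-1/(2+p)}$ and $m=\lfloor a^{-p}\rfloor$. On $\mathcal X=\{1,\dots,m\}$, take $f(x,0)=0$ and $f(x,1)=a\theta_x$, with $\theta\in\{\pm1\}^m$. By (9) and $D_X\le m$, this class is admissible.

Let $X$ be uniform and let $Y\in\{0,1\}$ with $P(Y=1|X=x)=\sigma(a\theta_x)$. Changing one sign gives sample divergence at most $Cna^2/m$, which is at most $1/2$ for small $c$. Each wrong sign contributes at least $c'a^2/m$ to the risk. By (T4), the risk is at least $c'a^2/4$.

**The case $p<2$.** Put $s=\lceil\sqrt n\rceil$ and $a=c_pL^{-1/p}$. Let $K\ge2n^4$ be a multiple of $s$. On $\mathcal X=\{\pm1\}^s$, take all functions
$$f(x,0)=0,\qquad f(x,y)=\log\{1+a\,\tau(y)x_{\ell(y)}\},\quad y=1,\dots,K,$$
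where $\tau(y)\in\{\pm1\}$ and $\ell(y)\in\{1,\dots,s\}$ are arbitrary.

For a fixed pair of responses there are at most $(2s+1)^2$ differences $f(\cdot,y)-f(\cdot,y')$. As the intercept varies, each gives at most $m+1$ sign patterns on $m$ points. Hence $D_X\le CL$. By (9), the class is admissible if $c_p$ is small.

Let $P(Y=0)=1/2$, with the remaining mass uniform on $\{1,\dots,K\}$. Given $Y=y$, let $X$ have density $e^{f(\cdot,y)}$ with respect to the uniform law. Choose $\ell$ uniformly among the maps taking each value $K/s$ times, and set $\tau(y)=\theta_{\ell(y)}$ for $\theta\in\{\pm1\}^s$. With $\phi_\theta(x)=a\langle\theta,x\rangle/s$, the covariate has density $1+\phi_\theta/2$, and
$$F(0|x)=\frac1{2+\phi_\theta(x)}.$$
Neither depends on $\ell$.

A nonzero response is repeated with probability at most $n^2/K$. When there are no repetitions, the values $\ell(Y_i)$ for nonzero $Y_i$ are sampled without replacement from $K$ items. After averaging over $\ell$, the sample law is therefore within $2n^2/K\le n^{-2}$ in total variation of an i.i.d. experiment in which $X$ has density $1+\phi_\theta$ given every nonzero response. In that experiment, changing one sign gives divergence at most $8na^2/s^2\le1/2$.

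Clip $\widehat F(0|x)$ to $[2/5,2/3]$ and put $\widehat\phi=1/\widehat F(0|\cdot)-2$. The loss is at least a constant times $\|\widehat\phi-\phi_\theta\|_2^2$ under the uniform law. Estimate $\theta_j$ by the sign of the coefficient of $x_j$ in $\widehat\phi$. By Bessel's inequality, each wrong sign contributes at least $a^2/s^2$ to this squared norm. By (T4), the risk is at least
$$ca^2/s-Cn^{-2}\ge L^{-C}n^{-1/2}.\qquad∎$$

### S.6 Proofs of Theorems 4.1 and 4.2

**Candidates.** Assume Conditions 3.1, 3.2 and 4.1. Fix $1\le T\le n$ and $1/n\le\varepsilon\le1$. With $k=\lfloor n/7\rfloor$, split the data to obtain six independent samples of size $k$:

- anchors $x_i\sim P_X$ and anchors $y_j\sim P_Y$;
- grid points $X_i'\sim P_X$ and grid points $Y_j'\sim P_Y$;
- pairs from $P$ and pairs from $P_X\otimes P_Y$.

For $\vartheta=(f,u,v)\in\mathcal F\times\mathbb R^k\times\mathbb R^k$, define
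$$\varrho_\vartheta(x,y)=T\wedge\frac{e^{f(x,y)}}{\big\{\sum_je^{f(x,y_j)+v_j}\big\}\big\{\sum_ie^{f(x_i,y)+u_i}\big\}}.$$
One candidate is $\varrho^*=T\wedge\{\rho/(ZZ')\}$, where $Z(x)=k^{-1}\sum_j\rho(x,y_j)$ and $Z'(y)=k^{-1}\sum_i\rho(x_i,y)$. For $z>0$,
$$|T\wedge(\rho/z)-T\wedge\rho|\le T(1\wedge|z-1|).$$
Both $\mathrm E(Z-1)^2$ and $\mathrm E(Z'-1)^2$ are at most $12\kappa/k$. Writing $\rho_T=T\wedge\rho$, we obtain
$$\mathrm E\|\varrho^*-\rho_T\|_2^2\le CT^2\kappa/n.\tag{10}$$

**Codes for slices.** Condition on the anchors. On any set of at most $2n$ covariates, apply Lemma S.3 to $(f,v)$ with $g_j=0$. Call the result the *base code*. For every $y$, on these covariates,
$$\varrho_\vartheta(\cdot,y)=T\wedge(w_R\,t),$$
where $t$ has the form in Lemma S.2. Truncation at $n^3$ has no effect because $w_R\ge1/(2k)$ and $T\le n$.

Thus, for every $y$ and every $\delta\in[\varepsilon,1]$, the base code and a further code of length
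$$K_X(\delta)=C\kappa L^4D_X(\delta/64)$$
determine $\varrho_\vartheta(\cdot,y)/T$ to within $C_0\delta$, for a universal $C_0\ge1$. The base code does not depend on $y$. By the remark ending Section S.2, the transposed statement holds with a corresponding length $K_Y(\delta)$. Each of these lengths, and each base code length, is at most
$$H=C\kappa^2L^9\varepsilon^{-2}\sup_{c\varepsilon\le\delta\le1}\delta^2D_X(\delta)D_Y(\delta).$$

**A net on the grid.** Record both base codes on the grid $(X_i',Y_j')_{i,j\le k}$, and fix their values. For each dyadic $\delta\in[\varepsilon,1]$, every row of $\varrho_\vartheta/T$ is then within $C_0\delta$ of one of at most $e^{K_Y(\delta)}$ approximating vectors.

For each row and each pair of its approximating vectors, consider the set of columns on which they differ by more than $4C_0\delta$. There are at most $ke^{2K_Y(\delta)}$ such sets. By random sampling, some set $J_\delta$ of at most $CK_Y(\delta)(\delta/\varepsilon)^2$ columns meets every one of these sets that has density at least $(\varepsilon/\delta)^2$. Fix $J_\delta$ as a function of the base codes, and record each of its columns to accuracy $C_0\delta$. The additional length, summed over $\delta$, is $\sum_\delta|J_\delta|K_X(\delta)\le H$, after enlarging the constant in $H$.

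Take two candidates with the same code value, divided by $T$. They differ by at most $2C_0\delta$ on $J_\delta$, so their approximating vectors differ by at most $4C_0\delta$ there. Hence, in every row, the candidates differ by more than $6C_0\delta$ on at most a fraction $(\varepsilon/\delta)^2$ of the columns. Summing over dyadic $\delta$ bounds their mean squared difference on the grid by $C\varepsilon^2\log(2/\varepsilon)$.

Choose one candidate for each code value. This gives a set $\mathcal N$ with $\log|\mathcal N|\le3H$.

**From the grid to the population.** Put $\phi_\vartheta=|\varrho_\vartheta-\varrho^*|/T$. Apply Lemma S.1 in $y$ for each fixed $x$, and integrate over $P_X$. Then apply it in $x$ for each $Y_j'$, and average over $j$. The slice codes with $\delta=\varepsilon$ give
$$\mathrm E\sup_\vartheta\Big\{\|\phi_\vartheta\|_2^2-\frac{144}{k^2}\sum_{i,j}\phi_\vartheta(X_i',Y_j')^2\Big\}\le C(\varepsilon^2+H/n).$$
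Together with (10), this yields
$$\mathrm E\min_{\varrho\in\mathcal N}\|\varrho-\rho_T\|_2^2\le\zeta:=CT^2\{\varepsilon^2\log(2/\varepsilon)+H/n\}.\tag{11}$$

**Selection.** Using the last two samples, let $\widehat\rho$ minimize over $\mathcal N$ the empirical version of
$$(P_X\otimes P_Y)\varrho^2-2P\varrho=\|\varrho-\rho\|_2^2-\|\rho\|_2^2 .$$

If $|f|\le b$, take $T=e^{4b}$, so that $\rho_T=\rho$. The loss in excess of that of $\rho$ satisfies (T3) with constant $CT^2$. By (11), $\mathrm E\|\widehat\rho-\rho\|_2^2\le C\zeta$. Taking $\varepsilon=n^{-1/(2+\max\{2,p+q\})}$ proves the upper bound in Theorem 4.2.

In general, for $0\le\varrho\le T$, expanding the square and using Lemma 2.1 gives
$$\|\varrho-\rho_T\|_2^2\le\|\varrho-\rho\|_2^2-\|\rho_T-\rho\|_2^2\le\|\varrho-\rho_T\|_2^2+2\sqrt{12\kappa}\,\|\varrho-\rho_T\|_2 .$$
By Hoeffding's inequality and (11),
$$\mathrm E\|\widehat\rho-\rho_T\|_2^2\le\zeta+C\sqrt{\kappa\zeta}+CT^2\sqrt{H/n}.$$
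Also $\|\rho-\rho_T\|_1\le12\kappa/T$. For fixed $\varepsilon$, we have $H/n\to0$. Choose $T$ large, then $\varepsilon$ small, then $n$ large. A diagonal choice proves sufficiency in Theorem 4.1.

**Necessity of Condition 3.1.** Suppose $\kappa=\infty$, and fix an even $m\ge Cn$. In a matching of size $M$, a uniformly chosen subset of $m$ indices has expected off-diagonal weight at most $m^2/(M-1)$. Let $M$ be large, choose a subset attaining this bound, and renormalize its rows. We obtain weights of the form (2) on $m$ pairs that are as close as desired to the identity matrix. Use them as the conditional law of $Y$.

For $\theta\in\{\pm1\}^{m/2}$, give $x_{2i-1}$ and $x_{2i}$ the probabilities $(1+\theta_i/2)/m$ and $(1-\theta_i/2)/m$. If the weights are close enough to the identity, then $\rho(x_{2i},y_{2i})$ is within $m/10$ of $2m$ or of $2m/3$, according to the sign of $\theta_i$. This cell has product measure at least $1/(5m^2)$, so each wrong sign costs at least $c/m$ in $L_1$. Changing one sign gives sample divergence at most $C'n/m\le1/2$. By (T4), the minimax risk is bounded below by a positive constant for every $n$.

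**Necessity of Conditions 3.2 and 4.1.** Let $\widehat\rho\ge0$ be uniformly consistent in $L_1$. We have just shown that $\kappa<\infty$. With $n$ further independent responses, put
$$\widetilde F(y|x)=1\wedge\frac1n\sum_j\widehat\rho(x,Y_j)\mathbb 1(Y_j\le y).$$
By (6), its risk is at most $\mathrm E\|\widehat\rho-\rho\|_1+C\sqrt{\kappa/n}$, which tends to zero uniformly. Theorem 3.2(iii) gives Condition 3.2.

That lower bound uses only laws with two response values. Apply the same argument to laws with two covariate values, label those values $0$ and $1$, and exchange the roles of $X$ and $Y$. This gives Condition 4.1 and completes the proof of Theorem 4.1.

**The lower bound in Theorem 4.2.** Here constants may depend on $p,q,b$. Index covariates by $(z,i,s)$ and distinct real responses by $(z',j,t)$, where $z,z'\le N$, $i\le m$ and $j\le m'$ are positive integers and $s,t\in\{\pm1\}$. For signs $\theta_{zij}$, put
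$$\rho_\theta=1+a\,\theta_{zij}\,st\,\mathbb 1(z=z'),\qquad\mathcal F=\{\log\rho_\theta\},$$
with $a\le\min\{1/4,b/2\}$. Each $\rho_\theta$ is a copula density for uniform margins.

For two fixed responses, the difference $f(\cdot,y)-f(\cdot,y')$ vanishes outside a fixed set of at most $4m$ covariates. Hence $D_X\le4m+1$, and similarly $D_Y\le4m'+1$. By (9), the class is admissible whenever $4m+1\le a^{-p}$ and $4m'+1\le a^{-q}$.

There are $Nmm'$ signs, each governing a set of product measure $1/(N^2mm')$. By (T4), the minimax squared $L_2$ risk is at least $ca^2/N$, provided that $na^2\le cN^2mm'$.

Taking $m=m'=1$, a small constant $a$, and $N$ a large multiple of $\sqrt n$ gives the bound $cn^{-1/2}$. Taking $N=1$, $m\asymp a^{-p}$, $m'\asymp a^{-q}$, and $a$ a small multiple of $n^{-1/(2+p+q)}$ gives $cn^{-2/(2+p+q)}$. The larger of the two is the claimed rate. ∎
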